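# Local Control Matches Centralized Control over All Team Sizes under Arbitrary Request-Free Plug-and-Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents connect and disconnect without a request, a controller faces both limited communication and an unpredictable topology. We show that, given the second difficulty, the first can cost nothing. We consider state feedback for teams that an adversary may regroup at every step, and guarantees that must hold for every team size. For constrained nonlinear agents with compact input sets, every centrally achievable cost bound that is additive over the initial states is also met by a one-step model predictive controller solved inside each cluster. This controller uses a shared random signal, meets the bound in expectation, and satisfies the constraints almost surely. For linear agents with bounded local inputs and convex costs and constraints, a deterministic controller with one neighbor exchange per step meets the same bound. For interchangeable, unconstrained linear agents with local inputs, bounded degree and a positive level of model uncertainty, no size-independent bound has to be assumed. A single one-hop controller comes arbitrarily close to the optimal centralized decay rate, taken in the worst case over team sizes. These are existence results. Examples show that neither the rewiring nor, in the nonconvex case, the random signal can be dropped.

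## I. Introduction

Plug-and-play (PnP) control aims to preserve closed-loop guarantees while the interconnection of a system changes [1]. Its most demanding form is request-free operation, in which a change is neither announced nor open to refusal. Saccani, Fagiano, Zeilinger and Carron [2] proposed a model predictive control (MPC) scheme for this setting. Each cluster of communicating agents solves its own problem, and each agent carries a cost bound that remains meaningful when clusters merge or split.

Such a design raises a converse question. A cluster knows nothing about the rest of the team, and a certificate made of one term per agent has a very special form. How much is lost, compared with a controller that sees every state, remembers everything, and is redesigned for each team size?

We prove that nothing is lost, in three precise senses, when the topology is chosen adversarially and the guarantee covers all team sizes. The reason is that the adversary can exchange agents with identical local histories. This destroys the value of any distinction that a central controller draws between them.

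*Related work.* The schemes in [3], [4] redesign local controllers after a request. Request-free safety of mobile agents is established in [2] and, with less communication, in [5], [6]. Conditions for stability and robustness under changing interconnections appear in [7], [8]. These works do not compare their guarantees with the best centralized ones.

Information constraints make optimal control difficult [9], and even where the problem is convex [10] its value can be worse than the centralized value. For a fixed graph of subexponential growth, the loss of a $\kappa$-hop linear-quadratic regulator is exponentially small in $\kappa$ [11]. For discounted problems with distance-based clusters, the loss is exponentially small in the visibility radius [12]. The results closest in spirit to ours concern exchangeable stochastic teams coupled through a mean field. Sharing that field suffices, exactly or as the population grows [13], [14], although the agents may have to agree on one of several optimal policies [15]. Here the couplings need not be weak, the initial population is unknown, no aggregate is shared, and the communication radius does not grow.

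The proofs borrow several tools:

- views of anonymous networks [16], [17] and averaging over their equivalence classes [18];
- minimax separation [19] and the balanced cover of a cooperative game [20];
- extremal norms of switched systems [21];
- an elementary weak form of Krivine's extraction of an $\ell_p$ exponent [22], and the extension of bounds from level sets to general vectors [23].

*Contributions.* Theorem 1 gives a necessary and sufficient certificate for an additive cost bound under request-free PnP, for constrained nonlinear agents with compact input sets. The certificate yields a cluster-wise MPC that meets the centralized bound in expectation. Theorem 2 removes the randomness for convex linear problems with local inputs. Theorem 3 shows that the optimal robust decay rates of centralized and one-hop control coincide in the worst case over team sizes, for interchangeable linear agents of bounded degree. To our knowledge, these equalities are new.

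## II. Problem description

We first describe the agents and the topology changes, and then the controllers to be compared.

### A. System setup

Each agent $i\in\{1,\dots,n\}$ measures its state $x_i\in\mathcal X$. The state may include a type, a reference or a stored safe trajectory. For $V:\mathcal X\to[0,\infty]$ and a finite list $x$ of states, we write
$$V[x]=\sum_i V(x_i).$$

The possible interactions form a library of *cluster models*. A model $g$ has a size $n_g$, a set $\mathcal D_g\subseteq\mathcal X^{n_g}$ of states at which it can occur, a nonempty input set $\mathcal U_g$, and dynamics and stage cost
$$x^+=f_g(x,u),\qquad \ell_g(x,u)\in[0,\infty].$$
An infinite cost represents a violated constraint. The library contains a one-agent model with $\mathcal D_g=\mathcal X$. Cluster sizes need not be bounded.

### B. Communication and network topology

A *network* $G$ partitions the team into ordered lists, called clusters, and assigns to each a model of the right size. It is *admissible* at $x$ if the state of each cluster lies in the corresponding set $\mathcal D_g$. Stacking the dynamics and adding the costs defines $f_G$ and $\ell_G$.

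At time $k$ the environment, knowing the past, chooses any network $G(k)$ admissible at $x(k)$. The inputs are chosen next. The total cost is
$$J=\sum_{k\ge0}\ell_{G(k)}(x(k),u(k)).$$

**Definition 1 (Local structure).** A model has *local structure* if it carries an undirected graph with ordered neighbor lists $\mathcal N_i$, each starting with $i$, its input set is a product over the agents, and
$$x_i^+=f_i(x_{\mathcal N_i},u_i),\qquad \ell_g(x,u)=\sum_i\ell_i(x_{\mathcal N_i},u_i).$$
We denote by $\theta_i$ the local data: $f_i$, $\ell_i$ and the input set of agent $i$.

**Definition 2 (Controllers).** A *centralized controller* may depend on $n$, on the whole past of the team, and on the current state and network. In a *one-hop controller*, all agents run the same program, which does not depend on $n$. At each step an agent reads the time, its own state and $\theta_i$, exchanges one message with each current neighbor, and chooses its input. Message length is not restricted.

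### C. Problem formulation

**Definition 3 (Budget).** A function $\alpha:\mathcal X\to[0,\infty]$ is a *centralized budget* if, for every $n$ and every $x(0)$ with $\alpha[x(0)]<\infty$, some centralized controller guarantees $J\le\alpha[x(0)]$ against every environment.

Budgets include the bound $J\le\gamma\|x(0)\|_2^2$, bounds on the cost per agent, and pure constraint satisfaction from a given set of individual initial states.

**Problem 1.** Determine which budgets and decay rates achievable by centralized controllers for all team sizes are achievable by a single controller that communicates only within the current clusters.

**Remark 1.** If positions determine the topology, as in [2], the guarantees below hold whenever the resulting networks are admissible. The comparison, however, is with centralized controllers that also treat topology changes as unpredictable. A planner that forecasts encounters from global positions can do better.

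## III. Plug-and-play MPC with a shared terminal cost

Given a terminal cost $V:\mathcal X\to[0,\infty]$, a cluster with model $g$ and state $x$ solves
$$Q_g(V,x)=\min_{u\in\mathcal U_g}\ \ell_g(x,u)+V[f_g(x,u)].\tag{1}$$
Under local structure, (1) splits into the independent problems
$$\min_{u_i}\ \ell_i(x_{\mathcal N_i},u_i)+V(f_i(x_{\mathcal N_i},u_i)),\tag{2}$$
which require only the current states of the neighbors.

The terminal costs form a Markov chain $V_0,V_1,\dots$ with kernel $P$. At time $k$, every cluster applies a minimizer of (1) with $V=V_{k+1}$. The chain does not depend on the team, its state or its topology, so the agents can generate it from a common random sequence stored in advance. When choosing $G(k)$, the environment may know $V_0,\dots,V_k$, but not the later values.

The kernel has to satisfy
$$\int Q_g(V',x)\,P(V,dV')\le V[x]\qquad\text{for all }g\text{ and }x\in\mathcal D_g.\tag{3}$$
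This condition involves one cluster and one time step.

## IV. Controller design and theoretical analysis

We first show that (3) is lossless, and then give two deterministic results. All proofs are in the Appendix.

### A. Constrained nonlinear agents

**Assumption 1.** $\mathcal X$ is a locally compact separable metric space. Each $\mathcal D_g$ is open, each $\mathcal U_g$ is a compact metric space, each $f_g$ is continuous, and each $\ell_g$ is lower semicontinuous (lsc).

Let $\mathcal E$ be the set of lsc functions $\mathcal X\to[0,\infty]$, with epi-convergence. Thus $V^j\to V$ means that

- $\liminf_j V^j(\xi^j)\ge V(\xi)$ whenever $\xi^j\to\xi$, and
- every $\xi$ has a *recovery sequence* $\xi^j\to\xi$ with $V^j(\xi^j)\to V(\xi)$.

The space $\mathcal E$ is compact and metrizable [24].

**Theorem 1.** *Let Assumption 1 hold and let $\alpha\in\mathcal E$. The following are equivalent.*

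*(a) $\alpha$ is a centralized budget.*

*(b) There are a compact set $\mathcal V\subseteq\mathcal E$ containing $\alpha$ and a Markov kernel $P$ on $\mathcal V$ that satisfies (3) for every $V\in\mathcal V$.*

*If these hold and the library is countable, the MPC (1) with $V_0=\alpha$ and Borel minimizers satisfies*
$$\mathbb E\,J\le\alpha[x(0)]$$
*for every team size and every measurable environment. In particular, if $\alpha[x(0)]<\infty$, then almost surely (1) is feasible and all constraints hold at all times.*

If the stage cost also dominates the sum over agents of a class-$\mathcal K$ function of the distance to the target, then $J<\infty$ implies that every agent converges to its target.

**Remark 2 (Tracking objectives).** Exact minimization in (1) is unnecessary. The bound holds for any measurable choice of inputs with
$$\ell_g(x,u)+V_{k+1}[f_g(x,u)]\le Q_g(V_{k+1},x)+V_k[x]-\int Q_g(V',x)P(V_k,dV'),$$
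because the right side has conditional mean $V_k[x]$. This inequality can serve as the convergence constraint of a multi-trajectory scheme such as [2].

**Remark 3 (Slower changes).** If the topology changes only at multiples of $h$, treating $h$ steps as one gives a cluster-wise MPC of horizon $h$. The proof also holds verbatim when $f_g$ returns a list whose length, fixed by $g$, differs from $n_g$. An element of $\mathcal X$ may then describe a whole persistent cluster, with its links and timers, and the models describe the permitted merges and splits.

### B. Convex problems

**Assumption 2.** $\mathcal X=\mathbb R^d$, every $\mathcal D_g$ is the whole space, and every model has local structure with $u_i\in\mathbb R^m$ and linear $f_i$. The dynamics are perturbed as follows:
$$x_i^+=\sum_{j\in\mathcal N_i}A_{ij}x_j+B_iu_i+w_i,\qquad |w_i|\le\delta|x_i|.\tag{4}$$
Here $|\cdot|$ is the Euclidean norm, $\delta\ge0$ is fixed, and the environment chooses $w$ after the inputs.

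The agents are now interchangeable, since the matrices belong to the places in a cluster and any agent may occupy any place.

**Theorem 2.** *Let Assumption 2 hold. Suppose that every $\ell_i$ is convex and lsc, and that all agents have the same compact convex input set $\mathcal U$. Then, for every centralized budget $\alpha$, a single deterministic one-hop controller guarantees $J\le\alpha[x(0)]$ for all team sizes and all environments.*

The memory used by this controller may grow with time.

### C. Optimal decay rate

A budget is already uniform in the team size. The next result derives such uniformity instead of assuming it. Write $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$.

**Definition 4 (Centralized rate).** $\rho_n$ is the infimum of the numbers $\rho>0$ for which some centralized controller for $n$ agents and some $C_n<\infty$ guarantee $\|x(k)\|_2\le C_n\rho^k\|x(0)\|_2$ for all initial states, times and environments.

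Both $C_n$ and the controller gains may grow arbitrarily fast with $n$.

**Theorem 3.** *Let Assumption 2 hold with $\delta>0$, no state or input constraints, and $|\mathcal N_i|\le\Delta$ throughout the library. For every $\bar\rho>\sup_n\rho_n$ there are $p\in[1,\infty)$, $C<\infty$, $T\in\mathbb N$ and a deterministic one-hop controller, which erases its memory every $T$ steps, such that*
$$\|x(k)\|_p\le C\bar\rho^{\,k}\|x(0)\|_p\tag{5}$$
*for all team sizes, initial states, times and environments.*

Conversely, (5) implies $\rho_n\le\bar\rho$ for every $n$. Hence the infimum of the rates achievable in (5) is exactly $\sup_n\rho_n$, with the same uncertainty level $\delta$ on both sides.

## V. Examples

*The rewiring is needed.* Consider a fixed ring with $x_i=(\xi_i,\zeta_i)$, stage cost $\|x\|_2^2$, and
$$\xi_i^+=2\xi_{i-1}+\zeta_i,\qquad \zeta_i^+=u_i,\qquad |u_i|\le6.$$
If all $|x_i(0)|\le1$, the inputs $u_i(0)=-4\xi_{i-2}(0)-2\zeta_{i-1}(0)$, followed by zeros, give $x(2)=0$. Thus a centralized controller achieves $J\le\gamma\|x(0)\|_2^2$ with $\gamma$ independent of $n$.

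Now run any one-hop controller from the two initial states with $\xi_1(0)=\pm1$ and all other entries zero. For $2\le k\le n/2$, the input $u_{k+1}(k-2)$ cannot depend on $\xi_1(0)$. By induction, the two values of $\xi_{k+1}(k)$ differ by $2^{k+1}$. One of the two costs is therefore at least $4^{\lfloor n/2\rfloor}$.

*The random signal is needed without convexity.* Agents are active or finished, and time proceeds in rounds of two steps. In the first step, each active agent is isolated, is shown a letter L or R, pays 1, and chooses a letter. In the second step, the environment may pair two such agents, and a constraint is violated if their chosen letters differ. An agent then finishes if it chose the letter it was shown.

A centralized controller makes all active agents choose the letter shown most often. At least half of them finish in each round, so $J\le2n$. A shared fair coin achieves the same bound in expectation.

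Under a deterministic one-hop controller, two agents with the same past must choose the same letter even if they are shown different ones, since otherwise they can be paired. Their choice is thus independent of the letter shown, and the environment can keep an agent active forever.

*The exponent cannot be prescribed.* Fix $q\ge1$ and $0<r<1$. Take scalar agents with $B_i=0$, the one-agent model $x^+=0$, and the two-agent models
$$(x_1,x_2)\mapsto r2^{-1/q}(x_1,x_1),\qquad (x_1,x_2)\mapsto r2^{1/q-1}(x_1+x_2,0).$$
For $\delta<1-r$, every step contracts $\|\cdot\|_q$ by the factor $r+\delta$. Applied along a binary tree of depth $k$, one of the two models multiplies $\|\cdot\|_p$ by $(r2^{|1/p-1/q|})^k$. For a given $p\ne q$ and $r$ close to 1, there is no size-independent bound on $\|x(k)\|_p/\|x(0)\|_p$.

## VI. Conclusion

Under arbitrary request-free regrouping, global communication does not improve additive guarantees that hold for all team sizes, provided that a shared random signal and a bound in expectation are allowed in nonconvex problems. Under the assumptions of Theorem 3, it does not improve the worst-case robust decay rate either.

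The results concern state feedback and do not assert equality for a fixed team size. They also give no efficient synthesis method. Computing the terminal costs and shortening the messages remain open problems.

## Appendix

### A. Combining finitely many requirements

Disjoint teams can be placed side by side. The following lemma uses this to turn a separate solution for each situation into a common solution.

**Lemma 1.** *Let $F_1,\dots,F_r$ be convex lsc functions from a convex subset of a Hausdorff topological vector space to $(-\infty,\infty]$. Suppose that they are bounded below and that their sum has compact sublevel sets. If every combination of them with positive integer coefficients is nonpositive somewhere, then all $F_j$ are nonpositive at a common point.*

*Proof.* Let $Z$ be the set of $z\in\mathbb R^r$ for which some point $\varphi$ has $F_j(\varphi)\le z_j$ for all $j$. This set is nonempty, convex, bounded below and upward closed. Compactness and lower semicontinuity make it closed.

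If $0\notin Z$, separation gives $\lambda\ge0$ with $\inf_{z\in Z}\lambda^\top z>0$. Since $Z$ is bounded below, this remains true after a small increase that makes $\lambda$ positive and rational. Clearing denominators contradicts the hypothesis. ∎

### B. Proof of Theorem 1

Let $Q_G$ be the sum of the $Q_g$ over the clusters of $G$. The map $(V,\xi)\mapsto V(\xi)$ is lsc and the input sets are compact. Hence the minimum in (1) is attained, and $Q_g$ is lsc on $\mathcal E\times\mathcal D_g$.

We use the following selection theorem [25, Prop. 7.33]. An lsc function on a closed subset of $Y\times Z$, with $Y$ metrizable and $Z$ compact metrizable, has a minimizer over each nonempty section that depends in a Borel way on $y\in Y$. In particular, (1) has Borel minimizers.

*Consequences of (b).* Summing (3) over the clusters shows that, under the MPC,
$$\sum_{j<k}\ell_{G(j)}(x(j),u(j))+V_k[x(k)]$$
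is a nonnegative supermartingale whenever $\alpha[x(0)]<\infty$. This gives the closed-loop claims.

A centralized controller can instead choose, after seeing $G(k)$, a function $V_{k+1}\in\mathcal V$ with $Q_{G(k)}(V_{k+1},x(k))\le V_k[x(k)]$. Such a function exists because the inequality holds on average. Applying the minimizers and telescoping gives (a).

From now on, assume (a).

*Step 1: value functions.* On finite lists of states, define $W_0=0$ and
$$W_{T+1}(x)=\sup_{G\text{ admissible at }x}\ \min_u\ \{\ell_G(x,u)+W_T(f_G(x,u))\}.$$
By induction, $W_T$ is nonnegative, invariant under permutations and nondecreasing in $T$. It is lsc because each network is admissible on an open set. Restricting the supremum to disjoint unions of networks gives, again by induction,
$$W_T(x,x')\ge W_T(x)+W_T(x').\tag{6}$$

For any $c<W_T(x)$, the environment can force a cost above $c$ within $T$ steps. Therefore $\alpha$ belongs to
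$$\mathcal V=\{V\in\mathcal E:\ V[x]\ge W_T(x)\text{ for all }T\text{ and all lists }x\}.$$
If $V^j\in\mathcal V$ and $V^j\to V$, recovery sequences give $x^j\to x$ with
$$V[x]=\lim_j V^j[x^j]\ge\liminf_j W_T(x^j)\ge W_T(x).$$
So $\mathcal V$ is closed, and hence compact.

Let $x^{(N)}$ denote $N$ copies of $x$, and set
$$\overline W(x)=\sup_{T,N}\ W_T(x^{(N)})/N.$$
This function is lsc, and $\overline W(x)\le V[x]$ for all $V\in\mathcal V$.

*Step 2: if $\overline W(x)<\infty$ and $G$ is admissible at $x$, then some $u$ satisfies*
$$\ell_G(x,u)+\overline W(f_G(x,u))\le\overline W(x).\tag{7}$$
Suppose not. The left side attains its minimum, so it exceeds some finite $c>\overline W(x)$ for all $u$. By lower semicontinuity, each $u$ has integers $T_u,N_u$ and a neighborhood $O_u$ such that
$$\sum_{j=1}^{N_u}\ell_G(x,u^j)+W_{T_u}\big(f_G(x,u^1),\dots,f_G(x,u^{N_u})\big)>cN_u$$
for all $u^1,\dots,u^{N_u}\in O_u$. Choose a finite subcover. Let $T$ be the largest of its $T_u$, and $N_0$ the sum of its $N_u$.

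Consider $N$ copies of $(x,G)$ with arbitrary inputs. All but at most $N_0$ copies can be grouped into batches, each consisting of $N_u$ copies with inputs in one set $O_u$. By (6),
$$W_{T+1}(x^{(N)})\ge c(N-N_0).$$
Letting $N\to\infty$ gives $\overline W(x)\ge c$, a contradiction.

*Step 3: if $\overline W(y)<\infty$, then some $V'\in\mathcal V$ satisfies $V'[y]\le\overline W(y)$.*

Let $\xi_1,\dots,\xi_r$ be the distinct entries of $y$, with multiplicity vector $\mu$. Identify lists made of these entries with vectors in $\mathbb Z_+^r$. For $a\in\mathbb R_+^r$, put
$$F(a)=\sup\Big\{\sum_j\lambda_jW_T(z^j):\ T\in\mathbb N,\ \lambda_j\ge0,\ z^j\in\mathbb Z_+^r,\ \sum_j\lambda_jz^j\le a\Big\},$$
where the sums are finite. The function $F$ is nonnegative, nondecreasing, concave and positively homogeneous. If $\sum_j\lambda_jz^j\le\mu$, then (6) gives
$$\sum_j\lfloor N\lambda_j\rfloor W_T(z^j)\le W_T(N\mu)\le N\overline W(y).$$
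Hence $F(\mu)\le\overline W(y)$. Since $\mu$ has positive entries, $F$ is finite everywhere and has a supergradient $v$ at $\mu$. Homogeneity gives $v^\top\mu=F(\mu)$ and $v^\top a\ge F(a)\ge0$ for all $a\in\mathbb R^r_+$. The function equal to $v_l$ at $\xi_l$ and to $\infty$ elsewhere is the required $V'$.

*Step 4: one distribution for all clusters.* Fix $V\in\mathcal V$. By Steps 1–3, whenever $V[x]<\infty$ and $G$ is admissible at $x$, some $V'\in\mathcal V$ satisfies $Q_G(V',x)\le V[x]$.

The probability measures $\pi$ on $\mathcal V$ form a weakly compact convex set. On it, consider the functions
$$F_{g,x}(\pi)=\int Q_g(V',x)\,\pi(dV')-V[x],\qquad x\in\mathcal D_g,\quad V[x]<\infty.$$
They are convex, lsc and bounded below. A positive integer combination of them corresponds to a network made of copies of the clusters involved, so it is nonpositive at some point mass. By Lemma 1 and compactness, one $\pi$ makes all of them nonpositive.

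It remains to choose $\pi$ measurably in $V$. Let $(V^j,\pi^j)\to(V,\pi)$, where each pair satisfies (3) with $\pi^j$ in place of $P(V^j,\cdot)$. Given $x\in\mathcal D_g$, choose $x^j\to x$ with $V^j[x^j]\to V[x]$. Eventually $x^j\in\mathcal D_g$. Since $Q_g$ is nonnegative and lsc, the portmanteau theorem yields
$$\int Q_g(V',x)\,d\pi\le\liminf_j\int Q_g(V',x^j)\,d\pi^j\le V[x].$$
The set of such pairs is therefore closed, and a Borel selection from it is the kernel $P$. ∎

### C. Views and the exchange argument

Let Assumption 2 hold. The perturbations in (4) are exactly those of the form $w_i=E_ix_i$ with spectral norm $\|E_i\|\le\delta$. After each step, agent $i$ can compute $w_i$ from its new state, its input and the states its neighbors sent. It can then take $E_i=w_ix_i^\top/|x_i|^2$, or $E_i=0$ if $x_i=0$.

A *scenario* $I$ of length $T$ specifies a team, its initial state, and $G(k)$ and $E_i(k)$ for $k<T$. It determines the *views*
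$$c_i(0)=x_i(0),\qquad b_i(k)=\big(\theta_i(k),(c_j(k))_{j\in\mathcal N_i(k)}\big),\qquad c_i(k+1)=(b_i(k),E_i(k)).$$
Views contain no agent names, and views from different times are distinct. One neighbor exchange per step suffices to maintain them.

A *table* $\varphi$ assigns an input to each view $b$. Let $y^{I,\varphi}(k)$ be the trajectory of $I$ under $u_i(k)=\varphi(b_i(k))$. It is affine in $\varphi$. By induction, $y_i^{I,\varphi}(k)$ depends only on $\varphi$ and $c_i(k)$.

**Lemma 2.** *Fix a scenario $I$ and a centralized controller, which may also observe the past matrices $E_i$. There are a table $\varphi$ and a random run of this controller from the initial state of $I$, with finitely many outcomes, that have the following property. After a random relabeling of the agents at each time, the run has network $G(k)$, state $X(k)$ and input $U(k)$, where*
$$\mathbb E X(k)=y^{I,\varphi}(k)\quad(k\le T),\qquad \varphi(b_i(k))=\operatorname*{avg}_{j:\ b_j(k)=b_i(k)}\mathbb E U_j(k)\quad(k<T).\tag{8}$$

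*Proof.* Regard the indices of $I$ as seats, with agent $i$ initially in seat $i$. The views of $I$ are attached to the seats and are not random. At time $k$, the environment connects the seats according to $G(k)$, and the controller responds. Let $X(k)$ and $U(k)$ list the states and inputs by seat.

The environment then draws a permutation $\sigma$, independently of the past and uniformly among those with $b_{\sigma(i)}(k)=b_i(k)$ for all $i$. It applies the matrix $E_i(k)$ to the agent in seat $\sigma(i)$ and moves that agent to seat $i$. With $A$ the block matrix of $G(k)$,
$$X_i(k+1)=(AX(k))_{\sigma(i)}+B_iU_{\sigma(i)}(k)+E_i(k)X_{\sigma(i)}(k).$$

Define $\varphi$ on the views of $I$ by the second formula in (8), and write $y=y^{I,\varphi}$. Suppose that $\mathbb EX(k)=y(k)$, as is true for $k=0$. The index $\sigma(i)$ is uniform on $\{j:b_j(k)=b_i(k)\}$ and independent of $(X(k),U(k))$. Both $(Ay(k))_j$ and $y_j(k)$ are constant on this set. Hence
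$$\mathbb EX_i(k+1)=(Ay(k))_i+B_i\varphi(b_i(k))+E_i(k)y_i(k)=y_i(k+1).\qquad∎$$

### D. Proof of Theorem 2

The tables with values in $\mathcal U$ form a compact convex set in the product topology. For a scenario $I$ of length $T$ with $\alpha[x(0)]<\infty$, define
$$F_I(\varphi)=\sum_{k<T}\sum_i\ell_i\big(y^{I,\varphi}_{\mathcal N_i}(k),\varphi(b_i(k))\big)-\alpha[x(0)],$$
with $\ell_i$ and $\mathcal N_i$ taken from $G(k)$. This function is convex, lsc and bounded below.

Apply Lemma 2 to a controller that meets the budget. The resulting table can be taken to have values in $\mathcal U$. Seats with the same view $b$ have the same $\ell_i$ and the same $y_{\mathcal N_i}$. Jensen's inequality, applied first to the average over these seats and then to the expectation, gives
$$F_I(\varphi)\le\mathbb E\sum_{k<T}\ell_{G(k)}(X(k),U(k))-\alpha[x(0)]\le0.$$

For scenarios of equal length, $F_I$ is additive under disjoint union. Extending a scenario cannot decrease $F_I$, so finitely many scenarios may be assumed to have equal length. By Lemma 1 they admit a common table with all $F_I\le0$. By compactness, one table works for all scenarios. Every finite part of a closed-loop run under this table is the trajectory of a scenario, so $J\le\alpha[x(0)]$. ∎

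### E. Proof of Theorem 3

Assume without loss of generality that $\Delta\ge2$. Choose $\rho>\sup_n\rho_n$ and $\varepsilon>0$ with $\rho\Delta^{4\varepsilon}<\bar\rho$.

*Step 1: a uniform bound in symmetric norms.* A *strategy* chooses inputs as a function of the current network and the past networks and matrices $E_i$. For a fixed initial state, every centralized controller defines a strategy. Put
$$R_n(x)=\inf_{\text{strategies}}\ \sup_{\text{runs from }x}\ \sup_{k\ge0}\ \rho^{-k}\|x(k)\|_2.$$
This is finite and at least $\|x\|_2$. Strategies can be added and scaled, so $R_n$ is a norm. It is invariant under permutations of the agents.

If a strategy achieves the value $c$, its continuation shows that every state reached at time $k$ has $R_n(x(k))\le c\rho^k$. Now let $|w_i|\le\delta|x_i|$ for all $i$. Whatever input is applied at $x$, the environment can produce two successors of the form $y+w$ and $y-w$. The triangle inequality then gives $R_n(w)\le\rho R_n(x)$.

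Define
$$\nu_n(x)=\max\{R_n((S_ix_i)_i):\ S_i\in\mathbb R^{d\times d},\ \|S_i\|\le1\}.$$
This norm is a symmetric nondecreasing function of the numbers $|x_i|$, and $R_n\le\nu_n\le(\rho/\delta)R_n$. With $\kappa=2\rho/\delta$, every initial state therefore has a strategy such that
$$\nu_n(x(k))\le\kappa\rho^k\nu_n(x(0))\quad\text{on all runs.}\tag{9}$$

Let $\psi_n(s)$ be the value of $\nu_n$ on a state with $s$ entries of length one and all others zero. Rescale $\nu_n$ so that $\psi_n(1)=1$. This does not affect (9).

*Step 2: the exponent.*

**Lemma 3.** *There are $p\in[1,\infty)$ and $C_1<\infty$ with the following property. For every integer $K\ge2$ there are arbitrarily large $s$ such that, for infinitely many $n$, every $y$ with at most $Ks$ nonzero entries and $\nu_n(y)\le\psi_n(s)$ satisfies*
$$\|y\|_p\le C_1K^{4\varepsilon}s^{1/p}.$$

*Proof.* Since $1\le\psi_n(s)\le s$, a subsequence of $\psi_n$ converges pointwise to a function $\psi$. The increments of $h(l)=\log_2\psi(2^l)$ lie in $[0,1]$. The sequence
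$$H(M)=\sup_l\,(h(l+M)-h(l))$$
is subadditive, so $H(M)/M$ converges to its infimum $\tau\in[0,1]$. Consequently there is $C_0$ with
$$\psi(s)/\psi(j)\le C_0(s/j)^{\tau+\varepsilon}\qquad(1\le j\le s).\tag{10}$$
Set $1/p=\min\{1,\tau+2\varepsilon\}$.

Given $K$, let $L=\lceil\log_2K\rceil$. There are arbitrarily large $l$ such that
$$h(l+q)-h(l)\ge(\tau-\varepsilon)q\qquad(0\le q\le L).\tag{11}$$
This is trivial if $\tau\le\varepsilon$. Otherwise, suppose that (11) fails for all $l\ge l_0$. Concatenating violating intervals gives $H(M)\le l_0+(\tau-\varepsilon)(M+L)$ for all $M$, contrary to $H(M)\ge\tau M$.

Take $s=2^l$ with $l$ as in (11). For all large $n$ in the subsequence, the ordered lengths $a_1\ge a_2\ge\cdots$ of the entries of $y$ satisfy
$$a_j\le\psi_n(s)/\psi_n(j)\le2\psi(s)/\psi(j)\qquad(j\le Ks).$$

Consider first $j\le s$. If $p>1$, then $p(\tau+\varepsilon)=1-p\varepsilon$, and (10) gives
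$$\sum_{j\le s}a_j^p\le(2C_0)^p\,s/(p\varepsilon).$$
If $p=1$, keep the $s$ largest entries, align them, and average over their permutations. This gives $s^{-1}\psi_n(s)\sum_{j\le s}a_j\le\nu_n(y)$, so $\sum_{j\le s}a_j\le s$.

For $s<j\le Ks$, (11) gives $\psi(j)\ge\frac12\psi(s)(j/s)^{\tau-\varepsilon}$. Hence
$$a_j\le4(s/j)^{\tau-\varepsilon}\le4K^{4\varepsilon}(s/j)^{1/p+\varepsilon},$$
and $\sum_{j>s}a_j^p\le(4K^{4\varepsilon})^p\,s/(p\varepsilon)$. Adding the two ranges proves the lemma. ∎

*Step 3: a table for each unit scenario.* Fix $T\ge1$ and set $K=\Delta^T$. For $k\le T$, each view $c_i(k)$ contains the initial states of at most $K$ agents. Each agent's initial state appears in at most $K$ of the views at time $k$.

A *unit scenario* has length $T$ and $|x_i(0)|\in\{0,1\}$ for all $i$. Let $s_I$ be its number of nonzero initial states. Write $-I$ and $-b$ for the scenario and the view with all initial states negated. Call a table *odd* if $\varphi(-b)=-\varphi(b)$. Under an odd table, an agent whose view contains only zero initial states is at zero. Thus $y^{I,\varphi}(k)$ has at most $Ks_I$ nonzero entries.

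Put $\Gamma^p=2(T+1)(\kappa C_1K^{4\varepsilon})^p$. We claim that every unit scenario has an odd table with
$$F_I(\varphi):=\sum_{k=0}^T\rho^{-pk}\|y^{I,\varphi}(k)\|_p^p-\Gamma^ps_I\le0.\tag{12}$$

The case $s_I=0$ is immediate. Otherwise, take $s\ge2s_I$ from Lemma 3, and let $r=\lfloor s/(2s_I)\rfloor\ge s/(4s_I)$. Form $\tilde I$ from $r$ copies of $I$, $r$ copies of $-I$, and enough isolated agents with zero initial state to reach a size $n$ allowed by Lemma 3.

Lemma 2, the bound (9) and convexity of $\nu_n$ give a table $\varphi_0$ with
$$\nu_n(y^{\tilde I,\varphi_0}(k))\le\kappa\rho^k\psi_n(s)\qquad(k\le T).$$
The table $b\mapsto-\varphi_0(-b)$ satisfies the same bound, because its trajectory is $-y^{-\tilde I,\varphi_0}$ and $-\tilde I$ is a relabeling of $\tilde I$. The average $\varphi$ of the two tables is odd and also satisfies the bound. Its trajectory has at most $Ks$ nonzero entries, so Lemma 3 gives
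$$2r\,\|y^{I,\varphi}(k)\|_p^p\le(\kappa\rho^kC_1K^{4\varepsilon})^p\,s.$$
Since $s\le4rs_I$, this proves (12).

*Step 4: one table for all unit scenarios.* Restrict attention to odd tables with $\varphi(b)\perp\ker B$, where $B$ is the current input matrix recorded in $b$. Projecting an odd table onto these subspaces changes no trajectory. For such tables, (4) shows that a bound on $F_I$ bounds $\varphi(b)$ for every view $b$ of $I$.

Given finitely many unit scenarios, consider the finite-dimensional space of these tables supported on their views and the negatives of their views. There the sum of the $F_I$ has compact sublevel sets. Since $F_I$ is convex, continuous, bounded below and additive under disjoint union, Lemma 1 gives a common solution of (12).

For each view $b$ that occurs in a unit scenario, fix one such scenario $I_b$. Choose $M_b$ so that $F_{I_b}(\varphi)\le0$ implies $|\varphi(b)|\le M_b$. The tables on these views that satisfy all these bounds form a compact set in the product topology.

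Every finite family of inequalities (12) has a solution in this set. Indeed, let $\mathcal B$ consist of the views of the family and their negatives. Add the scenarios $I_b$ for $b\in\mathcal B$, solve the enlarged family, and set the table to zero outside $\mathcal B$. By compactness, one odd table $\varphi$ satisfies (12) for every unit scenario.

*Step 5: arbitrary initial states.* For $t>0$, let $b_i^t(k)$ be the view obtained from $b_i(k)$ by replacing each initial state $\xi$ with $\xi/|\xi|$ if $|\xi|>t$, and with $0$ otherwise. The controller is
$$u_i(k)=\int_0^\infty\varphi(b_i^t(k))\,dt\qquad(k<T).\tag{13}$$
The integral is a finite sum and depends only on $b_i(k)$, so this is a one-hop controller.

Fix a closed-loop run, with its networks and reconstructed matrices $E_i(k)$. Let $y^t$ be the trajectory under $\varphi$ of the corresponding unit scenario at level $t$. It has $s_t=\#\{j:|x_j(0)|>t\}$ nonzero initial states. By linearity,
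$$x(k)=\int_0^\infty y^t(k)\,dt\qquad(k\le T).$$

Fix $k\le T$, and let $m_i$ be the largest length of an initial state in $c_i(k)$. Then
$$\sum_im_i^p\le K\|x(0)\|_p^p,\qquad y_i^t(k)=0\ \text{ for }t\ge m_i,\qquad |y_i^t(k)|\le\Gamma\rho^kK^{1/p}.$$
The last bound follows from (12) after setting to zero the initial states of all agents that do not appear in the view of $i$.

Split the integral for $x_i(k)$ at $m_i/K^2$. The lower parts form a vector whose $p$-norm is at most
$$\Gamma\rho^kK^{2/p-2}\|x(0)\|_p\le\Gamma\rho^k\|x(0)\|_p.$$
For the upper parts, Hölder's inequality with respect to $dt/t$ and (12) give
$$\begin{aligned}
\sum_i\Big(\int_{m_i/K^2}^{m_i}|y_i^t(k)|\,dt\Big)^p
&\le(2\ln K)^{p-1}\int_0^\infty t^{p-1}\|y^t(k)\|_p^p\,dt\\
&\le(2\ln K)^{p-1}(\Gamma\rho^k)^p\int_0^\infty t^{p-1}s_t\,dt .
\end{aligned}$$
The last integral equals $\|x(0)\|_p^p/p$. Since $2\ln K\ge1$, we obtain
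$$\|x(k)\|_p\le C_T\,\rho^k\|x(0)\|_p\quad(k\le T),\qquad C_T=(1+2T\ln\Delta)\,\Gamma.$$

The constants $p$, $\kappa$ and $C_1$ do not depend on $T$, so $C_T^{1/T}\to\Delta^{4\varepsilon}$. Choose $T$ with $C_T\rho^T\le\bar\rho^{\,T}$. Restarting (13) from the measured states every $T$ steps gives (5) with $C=C_T$. ∎
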